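# Breiman's Random Forest Performs Gradient Boosting When Signals Are Weak

Claude

*Autonomous unpublished manuscript*

***Abstract*— Many consistent variants of random forests (RFs), including Bernoulli RFs, use different responses to choose the splits and to fit the leaves. Breiman's forest uses the same responses twice. We determine what this reuse computes when the signal is weak, the noise is Gaussian, and many binary features are weakly correlated through an arbitrary latent variable. A forest of depth $L$ with $q$ candidates among $D$ features is asymptotically equivalent to $L$ steps of least-squares gradient boosting with step size $2\log q/D$. The equivalence concerns the fitted functions themselves. It holds to precision $o(n^{-1/2})$ for signals of order $n^{-1/2}$, even when every tree uses all $n$ observations and its leaves have polylogarithmic size. The step size comes from the selection bias of the splits. Bernoulli randomization only rescales it, whereas separating the responses removes the effect under every splitting rule.**

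***Index Terms*— Boosting, honesty, random forests (RFs), regression, weak signals.**

## I. Introduction

Random forests [1] average many randomized greedy trees. They are hard to analyze because each response influences both the partition and the leaf values. The Bernoulli RF (BRF) of Wang *et al.* [2] makes two changes to avoid this difficulty. Coin flips occasionally replace greedy choices by random ones, and the data are divided into a structure part and an estimation part. In their experiments BRF still trails Breiman's forest, which they attribute to the smaller number of points available for tree construction.

To understand this gap, one needs to know what Breiman's forest gains from the second use of its responses. We answer that question for weak signals. The forest is asymptotically equivalent to the linear predictor obtained from $L$ iterations of

$$b\leftarrow b+\frac{2\log q}{D}\,\operatorname{cov}_n\big(X,\;Y-\langle b,X\rangle\big).$$

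Here $L$ is the tree depth, $q$ is $mtry$, and $\operatorname{cov}_n$ is the sample covariance.

The mechanism is as follows. At a node dominated by noise, the winning split has a standardized contrast near $\pm\sqrt{2\log q}$. A small signal tilts the choice of the winner, and of its sign, in proportion to the same quantity. Averaged over trees, one split therefore contributes $2\log q$ times as much as a random stump. The children inherit only the covariance that the split left unexplained, so the next level acts on residuals.

This paper makes three **contributions**.

1) We prove the equivalence for greedy forests with correlated features, nonlinear regression functions, and subsamples up to the full sample (Theorem 1).
2) We derive the limiting fit and, in a one-factor model, the limiting distribution of the loss at the parametric scale (Corollaries 1 and 2).
3) We separate the effects of the two changes made by BRF. The coin multiplies the step size by $1-p_1$. The data partition causes a loss that no polynomial increase in sample size can repair (Theorem 2).

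Section II discusses earlier work, and Section III specifies the forest and the model. Section IV proves the equivalence. Section V derives the limiting loss, Section VI treats partitioned data, and Section VII concludes.

## II. Related Work

### A. Consistency of Random Forests

The analyses in [2]–[5] separate the responses used for splitting from those used for estimation. Such trees are called *honest*. Without honesty, consistency and rates are known under additivity or sufficient impurity decrease [6]–[8]. These results bound the error but do not identify the fitted function to first order. Inconsistency at fixed node size is proved in [9] for one feature. Explicit kernel descriptions are available for forests whose splits ignore the responses [10].

### B. Forests as Regularized Regression

Breiman [1] suggested a kinship between forests and boosting. He also observed that forests appear to reduce bias by an unknown mechanism. The kinship is explored empirically in [11] and [12]. In simulations with weak dense signals, Shen and Xiu [13] found that forests behave like ridge regression.

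Proofs of such shrinkage have used simpler base learners. Ensembles of least-squares fits are treated in [14] and [15]. Chen *et al.* [16] treat ensembles of greedy forward selection under an orthogonal design.

The observation closest to our mechanism is due to Hou and Fernández-Loría [17], who show in a one-split example that selection bias can offset approximation bias. The factor $2\log q$ is also familiar as the cost of variable selection [18]. To our knowledge, the equivalence of a greedy forest to boosting has not been proved before.

## III. The Forest and the Model

### A. Training Data

We observe $n$ independent copies of $(X,Y)$, where

$$X\in\{-1,1\}^D,\qquad Y=f(X)+\xi .$$

The features are independent given an unobserved variable $U$, which takes values in an arbitrary space. Their conditional means $\mu_j(u)=\mathbb E[X_j\mid U=u]$ satisfy

$$\mathbb E\mu_j(U)=0,\qquad |\mu_j|\le\rho. \tag{1}$$

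The noise $\xi$ is standard normal and independent of $(U,X)$. We write $\sigma_f^2=\operatorname{Var}f(X)$, and $\|\cdot\|$ denotes the $L^2$ norm over an independent test point $(U,X)$.

### B. Tree Construction

Each tree receives $s\le n$ rows drawn without replacement. A *cell* $A$ of depth $\ell$ is a list of $\ell$ distinct features with a prescribed sign for each. The other $d=D-\ell$ features are *free*. Splitting on a free feature $j$ gives the children $A(j,\pm1)$.

Let $m$ be the number of the tree's rows in $A$. Write $\bar X_j$, $\bar Y_A$ and $\operatorname{cov}_A$ for means and covariances over these rows, normalized by $1/m$. Put

$$v_j=1-\bar X_j^2,\qquad Z_j=\sqrt{m/v_j}\;\operatorname{cov}_A(X_j,Y).$$

Then $Z_j^2$ is the usual CART decrease in the sum of squares.

With probability $1-p_1$, the node draws $q$ free features uniformly as candidates. With probability $p_1$, it draws one. It splits on the nonconstant candidate with the largest $Z_j^2$, breaking ties uniformly. Growth stops at depth $L$, or earlier if all candidates are constant on the node.

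The case $p_1=0$ is Breiman's splitting rule, and $p_1>0$ adds the first coin of BRF. The second coin of BRF has no role because a binary feature has only one splitting point.

### C. Prediction

A leaf predicts the mean response of the tree's rows that fall in it. The forest $F$ averages $M$ independently randomized trees.

Fix $\alpha\in(0,1)$, $p_1\in[0,1)$ and $\Lambda\ge1$. Everything else may depend on $n$, subject to the following conditions as $n\to\infty$.

- **(A1)** $n^{1/\Lambda}\le D\le n^\Lambda$, $\;q=\lceil D^\alpha\rceil$, and $M/(n\log n)\to\infty$.
- **(A2)** $L\to\infty$ and $s2^{-L}\ge(\log n)^{14}$.
- **(A3)** $\rho^2L\log D\le\Lambda$.
- **(A4)** $|f-\mathbb Ef|\le1$ and $s\sigma_f^2\le\Lambda$.

These conditions include $q=\lceil\sqrt D\rceil$, $D\gg n$, and depth $(1-o(1))\log_2n$. Condition (A4) is the weak-signal assumption. It allows signals of order $n^{-1/2}$ when $s=n$, and signals as large as an inverse power of $\log n$ when $s$ is small.

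### D. Boosting Algorithm

Set $\tau=2(1-p_1)\log q$. Using all $n$ rows, define

$$b_0=0,\qquad b_{t+1}=b_t+\frac\tau D\operatorname{cov}_n\big(X,Y-\langle b_t,X\rangle\big),\qquad B(x)=\bar Y_n+\langle b_L,x-\bar X_n\rangle. \tag{2}$$

This is $L_2$ boosting [19] with a linear-kernel base learner. Equivalently, it is early-stopped gradient descent, a close relative of ridge regression [20].

## IV. Proof of Equivalence

We first study pure noise and compare the forest below each node with an explicit linear statistic. The relative discrepancy created at one level is $o(1/L)$, and each level enlarges the discrepancies below it by at most $1+O(1/L)$. A change of measure then introduces the signal. Lemmas 1–4 are proved in Appendices A–D.

### A. Preliminaries

Put $H=\log n$, and let $G$ denote a standard normal variable. Positive constants $c,C$ depend only on $\alpha,p_1,\Lambda$, and $n$ is large. Increasing $\rho$ preserves (1), so we may assume equality in (A3). Since $L\le\log_2n$,

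$$\rho^2H\asymp1/L,\qquad c/H\le\rho\le C/L,\qquad \tau\asymp H,\qquad q/d\le n^{-c}. \tag{3}$$

Fix the latent value $u$ of the test point. Its features $x_j$ are then independent with means $\mu_j(u)$. All estimates below are uniform in $u$ and in the cell. Define $g_L=0$ and, for $\ell<L$,

$$\gamma^*_{\ell j}=\mu_j(u)-\mathbb E[g_{\ell+1}(U)\mu_j(U)],\qquad g_\ell=g_{\ell+1}+\frac\tau D\sum_{j=1}^D\gamma^*_{\ell j}\mu_j. \tag{4}$$

We have $1+\sup|g_\ell|\le(1+\tau\rho^2)(1+\sup|g_{\ell+1}|)$. Hence $|g_\ell|\le C$ and $|\gamma^*_{\ell j}|\le C\rho$.

Consider one subsample of $s$ rows. Its *design* is $(U_i,X_i)_{i\le s}$. For a cell $A$ of depth $\ell$, grow a tree from $A$ down to depth $L$. Let $R_A(x)$ be its prediction, averaged over the tree's randomness, minus $\bar Y_A$. This depends on $x$ only through the free coordinates, so it is defined for every $x$. Put

$$\Phi_A=\operatorname{cov}_A(g_\ell(U),Y),\qquad e_A=R_A-\Phi_A .$$

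The construction gives three properties of $e_A$.

- It is an odd function of the centered responses in $A$.
- It is a polynomial of degree at most $L-\ell$ in the free coordinates of $x$.
- It satisfies $|e_A|\le C\max_i|Y_i|$.

*Definition 1:* A design is *regular* if the following hold.

- **(R1)** Every cell of depth $\ell\le L$ has $m\ge cs2^{-\ell}$.
- **(R2)** In every cell of depth $\ell<L$, the sample means of $g_{\ell+1}(U)^aX_j$ and $g_{\ell+1}(U)^aX_jX_k$ are within $H^{-5}$ of their expectations given the cell. Here $a\in\{0,1,2\}$, and $j\ne k$ are free.
- **(R3)** $|D^{-1}\sum_j\gamma^*_{\ell j}(X_{ij}-\mu_j(U_i))|\le H/\sqrt D$ for all $i$ and $\ell<L$.

*Lemma 1:* The design is regular with probability at least $1-e^{-cH^2}$.

Free features remain independent given $U$ inside a cell. The two expectations in (R2) are therefore $O(\rho)$ and $O(\rho^2)$, respectively. On a regular design, $\bar X_j=O(\rho)$ and $v_j=1-O(\rho^2)$, so no node stops early.

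Let $\mathbb E_0$ and $\mathbb P_0$ refer to $f=0$, and put

$$\|W\|_0^2=\mathbb E_0\big[W^2\,\mathbf 1\{\text{regular design}\}\big],$$

where the expectation also covers $x$ given $u$. Under $\mathbb P_0$, given a regular design, the $Z_j$ of a cell are jointly Gaussian and standard, with correlations $O(\rho^2)$.

Let $w_j$ be the probability, given the data, that the cell splits on $j$. On a regular design, $\sum_jw_j=1$ and $w_j\le q/d$. The next lemma bounds $w_j$ by a function of $Z_j$ alone, with almost no loss of total mass.

*Lemma 2:* There is an even function $\omega:\mathbb R\to[0,3q]$ such that

$$\mathbb E\omega(G)=1+O(1/L),\qquad \mathbb E[\omega(G)G^2]=(1+o(1))\tau,\qquad \mathbb E[\omega(G)e^{2G^2/H}]\le C. \tag{5}$$

For each cell of depth less than $L$, the $\mathbb P_0$-probability that the design is regular and $w_j>\omega(Z_j)/d$ for some free $j$ is at most $e^{-cH^2}$.

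*Lemma 3:* Fix a cell of depth less than $L$. Let $\gamma_j,a_j$ be functions of the design, and let $I_j$ be linear forms in the responses with coefficients depending on the design. Suppose that, given any regular design,

$$|\gamma_j|,|a_j|\le C\rho,\qquad \operatorname{Var}I_j\le C,\qquad |\operatorname{Cov}(I_j,Z_k)|\le C\rho$$

for all free $j,k$, and that $|\operatorname{Cov}(I_j,I_k)|\le C\rho$ for $j\ne k$. Then

$$\Big\|\sum_jw_j(\gamma_jZ_j+a_jI_j)-\frac\tau d\sum_j\gamma_jZ_j\Big\|_0=o(1/L).$$

Lemma 3 is the source of the step size $\tau$. The next lemma connects the latent recursion (4) with the observable algorithm (2).

*Lemma 4:* Let $\Phi_n=\operatorname{cov}_n(g_0(U),Y)$, viewed as a function of $u$. Then

$$\mathbb E\|B-\bar Y_n-\Phi_n\|=o(\sigma_f+n^{-1/2}).$$

### B. Proof of the Equivalence Theorem

***Theorem 1:*** Under (1) and (A1)–(A4),

$$\mathbb E\|F-B\|=o\big(\sigma_f+n^{-1/2}\big).$$

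*Proof:* Both estimators commute with adding a constant to the responses, so assume $\mathbb Ef=0$.

*Step 1: pure noise.* Splitting on $j$ changes the prediction by $(x_j-\bar X_j)Z_j/\sqrt{mv_j}$. On a regular design, therefore,

$$e_A=\Delta_A+\sum_jw_je_{A(j,x_j)},\qquad \Delta_A=\sum_jw_j\Big[\frac{(x_j-\bar X_j)Z_j}{\sqrt{mv_j}}+\Phi_{A(j,x_j)}\Big]-\Phi_A. \tag{6}$$

Let $\operatorname{avg}_\ell$ be the uniform average over all cells of depth $\ell$, and put

$$\varepsilon_\ell^2=s2^{-\ell}\operatorname{avg}_\ell\|e_A\|_0^2 .$$

Lemmas 5 and 6 below, together with Minkowski's inequality, give

$$\varepsilon_\ell\le(1+C/L)\,\varepsilon_{\ell+1}+o(1/L).$$

Since $\varepsilon_L=0$, we get $\varepsilon_0=o(1)$. Irregular designs contribute negligibly, by Lemma 1 and the bound on $|e_A|$.

Regard the root error $e$ as a function of the test point $(U,X)$. Oddness and integration over $u$ give

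$$\mathbb E_0e=0,\qquad \mathbb E_0\|e\|^2=o(1/s). \tag{7}$$

*Step 2: adding the signal.* The likelihood ratio of one subsample is

$$\mathcal L=\prod_{i\le s}\exp\big(f(X_i)Y_i-f(X_i)^2/2\big).$$

By (A4),

$$\mathbb E_0(\mathcal L-1)^2=\big(\mathbb Ee^{f(X)^2}\big)^s-1\le e^{2s\sigma_f^2}-1\le Cs\sigma_f^2 .$$

Thus (7) and the Cauchy–Schwarz inequality give $\mathbb E_0[|\mathcal L-1|\,\|e\|]\le o(1)\sigma_f$.

Write $e'=e\mathbf 1\{\mathcal L\le2\}$ and $e''=e-e'$. We have

$$\mathcal L\mathbf 1\{\mathcal L>2\}\le2|\mathcal L-1|,\qquad |\mathcal L\mathbf 1\{\mathcal L\le2\}-1|\le|\mathcal L-1|.$$

Using also $\mathbb E_0e=0$, we obtain under the true model

$$\mathbb E\|e''\|\le o(1)\sigma_f,\qquad \|\mathbb Ee'\|\le o(1)\sigma_f,\qquad \mathbb E\|e'\|^2=o(1/s).$$

A U-statistic of order $s$ on $n$ observations has variance at most $s/n$ times that of its kernel [21]. Apply this to $e'$ at each test point. The average $\bar e$ of $e$ over all subsamples then satisfies

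$$\mathbb E\|\bar e\|=o(\sigma_f+n^{-1/2}).$$

*Step 3: assembling the forest.* Averaging sample means and covariances over all subsamples shows that the infinite forest is

$$F_\infty=\bar Y_n+\frac{1-1/s}{1-1/n}\,\Phi_n+\bar e .$$

Because $g_0$ is bounded, $\mathbb E\|\Phi_n\|\le C(\sigma_f+n^{-1/2})$. Also,

$$\mathbb E\|F-F_\infty\|^2\le\mathbb E\max_iY_i^2/M=o(1/n).$$

Lemma 4 completes the proof. □

*Lemma 5:* Uniformly in $\ell<L$, $\;s2^{-\ell}\operatorname{avg}_\ell\|\Delta_A\|_0^2=o(L^{-2})$.

*Proof:* Write $g=g_{\ell+1}(U)$ and $I_j=\frac{\sqrt m}2(\Phi_{A(j,1)}-\Phi_{A(j,-1)})$. The law of total covariance gives

$$\Phi_{A(j,x_j)}=\operatorname{cov}_A(g,Y)-\frac{\operatorname{cov}_A(g,X_j)Z_j}{\sqrt{mv_j}}+\frac{(x_j-\bar X_j)I_j}{\sqrt m}.$$

Substituting in (6),

$$\sqrt m\,\Delta_A=\sum_jw_j\Big[\frac{x_j-\bar X_j-\operatorname{cov}_A(g,X_j)}{\sqrt{v_j}}Z_j+(x_j-\bar X_j)I_j\Big]-\sqrt m\operatorname{cov}_A(g_\ell(U)-g,Y). \tag{8}$$

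We first check the conditions of Lemma 3. Let $\bar g$ and $\bar g_{\pm1}$ be the sample means of $g$ in $A$ and in $A(j,\pm1)$. By (R2), $\bar g_{\pm1}=\bar g+O(\rho)$. For a row $i$ in $A$, the coefficient of $Y_i$ in $I_j$ is

$$\frac{X_{ij}\,(g_{\ell+1}(U_i)-\bar g_{X_{ij}})}{\sqrt m\,(1+X_{ij}\bar X_j)}=\frac{X_{ij}(g_{\ell+1}(U_i)-\bar g)+O(\rho)}{\sqrt m}.$$

Its coefficient in $Z_k$ is $(X_{ik}+O(\rho))/\sqrt m$. The covariance bounds follow from (R2) when $j\ne k$, and from the centering of $g$ when $j=k$.

Now replace each $x_j$ in (8) by $\mu_j(u)$. Since the $x_j$ are independent, the squared norm of the change is at most

$$C(q/d)\,\big\|\max_j(|Z_j|+|I_j|)\big\|_0^2\le CHq/d.$$

Apply Lemma 3 with $a_j=\mu_j(u)-\bar X_j$ and $\gamma_j=(a_j-\operatorname{cov}_A(g,X_j))/\sqrt{v_j}$. Up to an error of norm $o(1/L)$, expression (8) equals $\sqrt m\operatorname{cov}_A(r,Y)$, where

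$$r_i=\frac\tau d\sum_{j\text{ free}}\frac{\gamma_j}{\sqrt{v_j}}X_{ij}-\frac\tau D\sum_{j=1}^D\gamma^*_{\ell j}\mu_j(U_i).$$

Given the design, its second moment is at most the mean of $r_i^2$ over $A$.

Let $\chi_A$ be the $L^1$ distance between the law of $U$ given $A$ and the law of $U$. By (1) and (R2),

$$\max_j|\gamma_j/\sqrt{v_j}-\gamma^*_{\ell j}|\le C\rho(\chi_A+o(1)).$$

The sample means of $X_jX_k$ are $O(\rho^2)$. Replacing $\gamma_j/\sqrt{v_j}$ by $\gamma^*_{\ell j}$ therefore changes $r$ by at most $C\tau\rho^2(\chi_A+o(1))$ in root mean square. After this replacement, (R3) gives $|r_i|\le n^{-c}$. With (3) and (R1), we obtain

$$\sqrt{s2^{-\ell}}\,\|\Delta_A\|_0\le C(\chi_A+o(1))/L.$$

It remains to average over cells. If $A$ prescribes signs $z_t$ for features $j_t$, the law of $U$ given $A$ has density proportional to

$$\Pi_A(U)=\prod_{t\le\ell}\big(1+z_t\mu_{j_t}(U)\big).$$

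Hence $\chi_A\le2\,\mathbb E|\Pi_A(U)-1|$. Averaging over the signs gives

$$\operatorname{avg}_\ell\chi_A^2\le4\big((1+\rho^2)^L-1\big)=o(1). \qquad\square$$

*Lemma 6:* Let $A$ have depth less than $L$, and let $S^2$ be the mean of $\|e_{A'}\|_0^2$ over its $2d$ possible children $A'$. Then

$$\Big\|\sum_jw_je_{A(j,x_j)}\Big\|_0\le\Big(1+\frac CL\Big)\frac S{\sqrt2}+e^{-cH^2}.$$

*Proof:* Abbreviate $e_{j\pm}=e_{A(j,\pm1)}$ and $\mu_j=\mu_j(u)$. Then $e_{A(j,x_j)}=P_j+(x_j-\mu_j)Q_j$, where

$$P_j=\frac{1+\mu_j}2e_{j+}+\frac{1-\mu_j}2e_{j-},\qquad Q_j=\frac{e_{j+}-e_{j-}}2 .$$

Condition on the design and on $x$. The variable $Z_j$ depends only on the two child means, while $e_{j\pm}$ depends only on the centered responses in its own child. Since the noise is Gaussian, $Z_j,e_{j+},e_{j-}$ are independent. The last two have mean zero by oddness.

Jensen's inequality and Lemma 2 now give

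$$\Big\|\sum_jw_jP_j\Big\|_0^2\le\frac{\mathbb E\omega(G)}d\sum_j\|P_j\|_0^2+e^{-cH^2}\le\Big(1+\frac CL\Big)(1+\rho)^2\frac{S^2}2+e^{-cH^2}.$$

The exceptional event of Lemma 2 is handled by the Cauchy–Schwarz inequality and $|e_{j\pm}|\le C\max_i|Y_i|$.

For the other term, expand $(x_j-\mu_j)Q_j$ in the orthonormal product basis for $x$ given $u$. Every basis function that occurs involves coordinate $j$ and has degree at most $L$. Each basis function thus occurs for at most $L$ values of $j$, and

$$\mathbb E_x\Big(\sum_jw_j(x_j-\mu_j)Q_j\Big)^2\le L\sum_jw_j^2\,\mathbb E_xQ_j^2\le\frac{Lq}d\sum_jw_j\,\mathbb E_xQ_j^2 .$$

By Lemma 2 again, the squared norm of this term is at most $C(Lq/d)S^2+e^{-cH^2}$. The result follows from (3). □

## V. Limiting Fit and Loss

Let $\mathcal K$ be the integral operator on $L^2(U)$ with kernel

$$\kappa(u,v)=\frac1D\sum_j\mu_j(u)\mu_j(v),$$

and put $\bar f(u)=\mathbb E[f(X)\mid U=u]-\mathbb Ef$. Backward induction in (4) gives, for $\varphi\in L^2(U)$,

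$$\mathbb E[g_0(U)\varphi(U)]=\big[(I-(I-\tau\mathcal K)^L)\varphi\big](u). \tag{9}$$

*Corollary 1:* If the conditions of Theorem 1 hold and $n\sigma_f^2\to\infty$, then

$$\mathbb E\big\|F-\mathbb Ef-(I-e^{-\tau L\mathcal K})\bar f\big\|=o(\sigma_f).$$

*Proof:* By Theorem 1 and Lemma 4, we may replace $F$ by $\bar Y_n+\Phi_n$. This is within $O(n^{-1/2})$ in mean norm of $\mathbb Ef+\mathbb E[g_0(U)\bar f(U)]$. The spectrum of $\tau\mathcal K$ lies in $[0,\tau\rho^2]\subset[0,1]$, where $|(1-y)^L-e^{-Ly}|\le1/L$. Now use (9). □

Depth, $mtry$ and the Bernoulli coin thus affect the limit only through the training time

$$\tau L=2(1-p_1)L\log q .$$

Next consider the *one-factor model*. Here $U$ is a uniform sign, $\mu_j(u)=\rho u$, and $f(x)=\delta\operatorname{sign}(\sum_jx_j)$. Suppose that $\tau L\rho^2\to\lambda\in(0,\infty)$. Hoeffding's inequality gives $f(X)=\delta U$ except with probability at most $e^{-\rho^2D/2}$.

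*Corollary 2:* In the one-factor model, assume (A1) and (A2), and let $\delta=\beta/\sqrt n$ with $\beta$ fixed. Then

$$n\|F-f\|^2\;\xrightarrow{\;d\;}\;G_0^2+\big((1-e^{-\lambda})G_1-e^{-\lambda}\beta\big)^2,$$

where $G_0,G_1$ are independent standard normal variables.

*Proof:* Recursion (4) gives $g_0(v)=(1-(1-\tau\rho^2)^L)uv$. Hence, in norm,

$$F=\bar Y_n+(1-e^{-\lambda})\operatorname{cov}_n(U,Y)\,u+o_P(n^{-1/2}).$$

The vector $\sqrt n\,(\bar Y_n,\operatorname{cov}_n(U,Y)-\delta)$ converges in distribution to $(G_0,G_1)$, and the functions $1$ and $u$ are orthonormal. □

As $\lambda$ grows, this limit approaches $\chi_2^2$, which is the limit for least squares with $U$ observed. The corollary applies when all trees use the full sample and have leaves of polylogarithmic size.

## VI. Further Comparison

We now examine the data partition of BRF. Call a tree *honest* if it has an estimation set of rows, chosen independently of the data, with two properties. First, the partition is determined by the feature vectors, the responses outside this set, and independent randomness. Second, every leaf contains an estimation row and predicts the mean of its estimation responses.

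The splitting rule is otherwise arbitrary and may depend on the true distribution. Different trees may use different estimation sets. This covers BRF for all values of its parameters. The bound below uses a standard information argument; a related limitation of trees under dense weak signals is studied in [22].

***Theorem 2:*** Assume (1) with $\rho^2\le1/2$, and let $|f-\mathbb Ef|\le\delta$. Every average $F^{\rm hon}$ of honest trees trained on $N$ rows satisfies

$$\mathbb E\|F^{\rm hon}-f\|\ge\|\bar f\|-\delta\rho\sqrt{2\log_2N}.$$

*Proof:* Fix one tree and condition on everything except its estimation responses. Its conditional mean $h$ is constant on each of at most $N$ leaves, and $|h-\mathbb Ef|\le\delta$.

Let $Q$ be the distribution of the leaf reached by a uniform point of the cube. Let $P_u$ be the corresponding distribution for $X$ given $U=u$. Under $Q$, the mean depth equals the entropy in bits, so it is at most $\log_2N$. The chain rule gives

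$$\mathrm{KL}(Q\,\|\,P_u)\le-\tfrac12\log(1-\rho^2)\,\log_2N\le\rho^2\log_2N .$$

By Pinsker's inequality, $|\mathbb E[h(X)\mid U=u]-\mathbb E_Qh|\le\delta\rho\sqrt{2\log_2N}$. Since $\bar f$ has mean zero,

$$|\langle h,\bar f\rangle|\le\|\bar f\|\,\delta\rho\sqrt{2\log_2N}.$$

The same bound holds for $\mathbb E\langle F^{\rm hon},\bar f\rangle$ by averaging. Finally, use $\langle f,\bar f\rangle=\|\bar f\|^2$ and the Cauchy–Schwarz inequality. □

For example, take the one-factor model with

$$D=n,\quad \delta=n^{-1/4},\quad s=\lfloor\sqrt n\rfloor,\quad L=\lfloor\tfrac14\log_2n\rfloor,\quad \rho^2=\lambda/(\tau L).$$

By Corollary 1, the forest $F$ has error $(e^{-\lambda}+o(1))\delta$, and $\lambda$ may be any constant. By Theorem 2, every honest forest with $N=n^{o(\log n)}$ rows has error at least $(1-o(1))\delta$, which is the error of predicting zero. In this model, the smaller structure sample cannot explain the gap between BRF and Breiman's forest.

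## VII. Conclusion

Under weak signals, each level of a greedy forest performs one step of gradient boosting. The step size comes from choosing the splits and fitting the leaves with the same responses. Bernoulli randomization preserves this mechanism, and the structure/estimation partition removes it.

The result is asymptotic, and its error terms decay slowly. The proof requires weakly correlated binary features, Gaussian noise, sampling without replacement, and growing leaves. Bootstrap samples, classification, and constant leaf size remain open.

## Appendix A: Proof of Lemma 1

There are $e^{O(H^2)}$ cells of depth at most $L$. By (3), a cell of depth $\ell$ has probability at least $2^{-\ell}(1-\rho)^L\ge c2^{-\ell}$. By (A2) and Chernoff's bound, (R1) with a smaller constant fails for a given cell with probability at most $e^{-cH^{14}}$.

Given which rows lie in a cell, those rows are independent draws from its conditional law. When (R1) holds for the cell, Hoeffding's inequality bounds each failure probability in (R2) by $2e^{-cmH^{-10}}\le2e^{-cH^4}$. Given $U_i$, the same inequality bounds each failure probability in (R3) by $2e^{-cH^2}$. There are only $sL$ conditions in (R3). A union bound finishes the proof. □

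## Appendix B: Proof of Lemma 2

We use the Cramér–Feller theorem [23] in the following form. Let $W$ have variance one and be a sum of independent centered variables bounded by $\theta$. As $\theta\to0$, uniformly for $|z|\le\theta^{-1/3}$,

$$\mathbb P(W>z)=\mathbb P(G>z)\big(1+O(\theta(1+|z|^3))\big). \tag{B.1}$$

For $z\le0$, this follows from the Berry–Esseen theorem.

Put $\eta=H^{-2}$, $\sigma^2=1-2\rho^2$, $p(z)=\mathbb P(\sigma|G|>|z|)$, and $q'=(1-\eta)^2(q-1)$. Define

$$\omega(z)=p_1+(1-p_1)\,qe^{\eta}e^{-q'p(z)} .$$

*Domination.* For rows in $A$, let $y_i=(Y_i-\bar Y_A)/\sqrt m$. Fix a free $j$. On regular designs, except with probability $e^{-cH^2}$, Gaussian and chi-square tail bounds give

$$\sum_iy_i^2\ge1-H^{-5},\quad \max_i|y_i|\le CH^{-6},\quad |Z_j|\le H,\quad \max_k\Big|\sum_iy_i\mu_k(U_i)\Big|\le H. \tag{B.2}$$

Condition on the latent variables, the responses, the feature columns defining $A$, and column $j$. These determine whether (B.2) holds; suppose that it does. Under $\mathbb P_0$, the sums $W_k=\sum_iy_iX_{ik}$ for the other free features are independent. They have means of size at most $H$ and variances at least $\sigma^2$.

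Apply (B.1) to both tails. Shifting a centered Gaussian or increasing its variance only increases its two-sided tail, so

$$\mathbb P(|W_k|>|Z_j|)\ge\pi:=(1-\eta)p(Z_j).$$

Also $|Z_k|\ge|W_k|$. Let $\nu$ be the fraction of the other $d-1$ free features with $|Z_k|>|Z_j|$. Chernoff's bound gives

$$\mathbb P\big(\nu<(1-\eta)\pi-\eta/q\big)\le\exp\Big(-\frac{(d-1)(\eta\pi+\eta/q)^2}{2\pi}\Big)\le e^{-2(d-1)\eta^2/q}.$$

In a draw of $q$ candidates, $j$ can win only if it is drawn and no feature with a larger statistic is drawn. This has probability at most $(q/d)e^{-(q-1)\nu}$. Outside the exceptional events, it follows that $w_j\le\omega(Z_j)/d$. Take a union bound over $j$.

*Moments.* Let $\phi_\sigma$ be the density of $\sigma G$. Under this density, $p(z)$ is uniform on $(0,1)$. The measure $qe^\eta e^{-q'p(z)}\phi_\sigma(z)\,dz$ therefore has mass $1+O(\eta+1/q)$. After normalization, $T=q'p(z)$ is a standard exponential variable conditioned on $T<q'$.

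Since $p(z)\le e^{-z^2/2}$, we have $z^2\le2\log(q'/T)$. Thus $e^{az^2/H}$ has bounded expectation for each fixed $a$. Gaussian tail asymptotics give $z^2/(2\log q)\to1$ in probability, and hence in mean. Finally,

$$|\phi_1(z)/\phi_\sigma(z)-1|=|\sigma e^{\rho^2z^2/\sigma^2}-1|\le(C/L)\,e^{2z^2/H}.$$

These facts give all three statements in (5). □

## Appendix C: Proof of Lemma 3

Consider a standard Gaussian pair with correlation $t$, where $|t|\le1/H$. Its density relative to the independent pair is at most

$$2e^{(z^2+z'^2)/(2H)}. \tag{C.1}$$

If $\psi$ has orthonormal Hermite coefficients $c_r$, Mehler's formula gives $\mathbb E[\psi(G)\psi(G')]=\sum_rc_r^2t^r$. Take $t=1/H$ and use (5) and (C.1). The sum $\sum_rc_r^2H^{-r}$ is then at most $C$ for $\psi=\omega$, and at most $CH$ for $\psi(z)=z\omega(z)$.

Put $\tau'=\mathbb E[\omega(G)G^2]$ and $\zeta(z)=(\omega(z)-\tau')z$. The expansion of $\omega-\mathbb E\omega(G)$ starts in degree two, and that of $\zeta$ starts in degree three. On a regular design, $|\operatorname{Corr}(Z_j,Z_k)|\le C/(LH)$. Hence, for $j\ne k$,

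$$|\operatorname{Cov}(\omega(Z_j),\omega(Z_k))|\le CL^{-2},\qquad |\mathbb E[\zeta(Z_j)\zeta(Z_k)]|\le CHL^{-3}. \tag{C.2}$$

The corresponding diagonal terms are at most $Cq$ and $CqH$.

*Replacing the weights.* Let $\Omega=d^{-1}\sum_j\omega(Z_j)-1$. By (5) and (C.2), $\|\Omega\|_0\le C/L$. When the domination in Lemma 2 holds,

$$\sum_j|w_j-\omega(Z_j)/d|=\Omega .$$

Also $\max_j(|Z_j|+|I_j|)\le C\sqrt H$ except with probability $D^{-10}$. Replacing $w_j$ by $\omega(Z_j)/d$ thus costs $O(\rho\sqrt H/L)=O(L^{-3/2})$ in norm. On the exceptional events the change is at most $Cq\max_j(|Z_j|+|I_j|)$, which contributes negligibly by the Cauchy–Schwarz inequality.

*The terms in $Z_j$.* By (C.2),

$$\Big\|\frac1d\sum_j\gamma_j\zeta(Z_j)\Big\|_0^2\le C\rho^2H\,(q/d+L^{-3})=O(L^{-4}).$$

Moreover, $\|d^{-1}\sum_j\gamma_jZ_j\|_0\le C\rho^2$. Replacing $\tau'$ by $\tau$ therefore costs $o(\tau\rho^2)=o(1/L)$.

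*The terms in $I_j$.* Gaussian conditioning gives, for $j\ne k$,

$$|\mathbb E[I_jI_k\mid Z_j,Z_k]|\le C\rho+C\rho^2(Z_j^2+Z_k^2),\qquad \mathbb E[I_j^2\mid Z_j]\le C+C\rho^2Z_j^2 .$$

By (5) and (C.1), $|\mathbb E[\omega(Z_j)\omega(Z_k)I_jI_k]|$ is at most $C/L$ for $j\ne k$, and at most $Cq$ for $j=k$. Consequently,

$$\Big\|\frac1d\sum_ja_j\omega(Z_j)I_j\Big\|_0^2\le C\rho^2(1/L+q/d)=O(L^{-3}).$$

Adding these estimates proves the lemma. □

## Appendix D: Proof of Lemma 4

Give the test point the index $0$, and put

$$\hat\kappa_{ik}=\langle X_i-\bar X_n,X_k-\bar X_n\rangle/D.$$

Unrolling (2) gives $B-\bar Y_n=\operatorname{cov}_n(\hat g_0,Y)$, where $\hat g_L=0$ and

$$\hat g_\ell(i)=\hat g_{\ell+1}(i)+\tau\hat\kappa_{0i}-\frac\tau n\sum_{k=1}^n\hat g_{\ell+1}(k)\hat\kappa_{ki}.$$

Recursion (4) has the matching form

$$g_\ell(v)=g_{\ell+1}(v)+\tau\kappa(u,v)-\tau(\mathcal Kg_{\ell+1})(v).$$

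By Hoeffding's inequality, with probability at least $1-e^{-cH^2}$, the following hold for all $i\ne k$ and $\ell<L$:

$$|\hat\kappa_{ik}-\kappa(U_i,U_k)|\le n^{-c},\qquad \Big|\frac1n\sum_{k'=1}^ng_{\ell+1}(U_{k'})\kappa(U_{k'},U_i)-(\mathcal Kg_{\ell+1})(U_i)\Big|\le n^{-c}.$$

We always have $|\kappa|\le\rho^2$ and $|\hat\kappa_{ik}|\le4$. On this event, $\theta_\ell=\max_{1\le i\le n}|\hat g_\ell(i)-g_\ell(U_i)|$ satisfies

$$\theta_\ell\le(1+C/L)\theta_{\ell+1}+C\tau n^{-c}.$$

Off this event, $\theta_0\le C+(1+4\tau)^L=e^{O(H\log H)}$. Hence $\mathbb E\theta_0^2=o(1)$.

Finally, split $\operatorname{cov}_n(\hat g_0-g_0(U),Y)$ into its signal and noise parts. The signal part is at most $\theta_0$ times the sample standard deviation of $f$ in absolute value. The noise part has conditional second moment at most $\theta_0^2/n$. The Cauchy–Schwarz inequality gives the claim. □
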